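# Truthful Welfare Optimization for Position Allocation with Peer Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Families assigned to apartments and students assigned to classrooms care about where they are placed and about who is placed nearby. Qiu et al. modeled this as position allocation on a network. They computed near-optimal allocations on spatial networks under two assumptions: the planner knows the preferences, and all members of a demographic group share them. We remove both assumptions. In our setting the number of groups is fixed and group membership is public. Each person has an arbitrary, private, non-negative utility for positions and neighborhood compositions, and the planner may charge payments.

We give polynomial-time mechanisms that are *exactly truthful in expectation*. They obtain a fraction $1-1/e-\epsilon$ of the optimal welfare on bounded-degree spatial networks and on disjoint cliques of any size. On networks of pathwidth $k$ they obtain $\rho_k-\epsilon$, where $\rho_0=1$ and $\rho_k=1-e^{-\rho_{k-1}}$. As guarantees that hold for every fixed degree bound and number of groups, these ratios are optimal unless **NP** = **RP**, even for a planner who knows the true preferences. On planar networks, and on any class of bounded degree or with an excluded minor, we obtain a constant fraction that does not depend on the number of groups. The main obstacle is that every person must be placed somewhere. We overcome it with a method that completes a partial random allocation while controlling each bidder's lottery exactly.

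## 1 Introduction

A housing authority or a school board must decide who goes where, and each decision affects the people placed nearby. Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [28] formalized this as the *position allocation problem*. They showed that welfare is hard to approximate on general networks. They also gave an exact algorithm for bounded treewidth and an approximation scheme for spatial networks. These algorithms require players of the same type to have the same utility function, and the authors ask whether that requirement can be lifted.

Lifting it raises a second problem. A planner might estimate the preferences of a group, but the preferences of an individual have to be reported by that individual. An approximation algorithm is of limited use if people gain by misreporting to it.

Our contributions are: (i) determining the best polynomial-time welfare guarantee under individual preferences for several basic families of networks, (ii) attaining each of these guarantees with a truthful mechanism, and (iii) giving a truthful constant-factor mechanism for a broad class of sparse networks.

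**The problem.** Players of $q$ types are assigned to distinct vertices of a graph. A player's utility depends on her vertex and on the number of her neighbors of each type. The graph and the types are public, $q$ is fixed, and the utility functions are private. A mechanism chooses a random allocation and charges payments, such as rents. It is *truthful in expectation* if honest reporting maximizes each player's expected utility net of payment, whatever the others report.

**Why peer effects are an obstacle.** The Vickrey–Clarke–Groves (VCG) mechanism is truthful, but it must solve an **NP**-hard problem. The standard substitute, due to Lavi and Swamy [26], solves a linear program and realizes a scaled copy of its solution as a lottery. This requires *free disposal*: the mechanism must be able to give a player nothing.

Here a player who loses the lottery still has to live somewhere, and her presence may be what her neighbors value. If she receives a leftover position, its distribution depends on her report, and truthfulness can fail. The optimal rounding leaves a constant fraction of the players in this situation.

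### Main Results

Define
$$\rho_0=1,\qquad \rho_k=1-e^{-\rho_{k-1}}.$$
Thus $\rho_1\approx0.632$, $\rho_2\approx0.469$, and $\rho_k\sim2/k$.

**Computational lower bounds.** With individual preferences, it is **NP**-hard to beat $1-1/e$ by a fixed $\epsilon$ on disjoint stars or cliques whose size depends only on $\epsilon$. For cliques, two types suffice. On graphs of pathwidth $k$, it is **NP**-hard to beat $\rho_k$ by $\epsilon$ with a number of types that depends on $k$ and $\epsilon$ (Theorem 3.1). So the guarantees of [28] do not survive the loss of uniformity.

**Optimal truthful mechanisms.** For every fixed number of types, these bounds are attained up to $\epsilon$ by polynomial-time mechanisms that are truthful in expectation (Theorem 4.3). On these families, keeping preferences private costs nothing beyond what computation already costs.

| Networks | Truthful mechanism | Hard even with known preferences |
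|---|---|---|
| Civilized; bounded-degree planar or minor-free | $1-1/e-\epsilon$ | $1-1/e+\epsilon$ |
| Disjoint cliques of any size | $1-1/e-\epsilon$ | $1-1/e+\epsilon$ |
| Pathwidth $k$ | $\rho_k-\epsilon$ | $\rho_k+\epsilon$ |
| All planar graphs | an absolute constant | $\rho_2+\epsilon$ |

In the last column, the degree bound and the number of types may depend on $\epsilon$ and $k$.

**Sparse networks.** The constant-factor result holds whenever the strong 2-coloring number is bounded (Theorem 4.4). This covers excluded minors, bounded treewidth, and all bounded-degree graphs, including expanders.

## 2 Position Allocation with Private Preferences

### 2.1 The position allocation problem

**Players and graphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph. There are $n\le|\mathcal V|$ players, of whom $n_j$ have type $j\in\{1,\dots,q\}$. We treat vacancies as type $0$ and put $n_0=|\mathcal V|-n$. A *profile* $\mathcal S$ is an injection from the players to $\mathcal V$.

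**Slots and utilities.** A *slot* is a triple $s=(v,j,\mathbf C)$ consisting of a vertex, a type $j\ge1$, and a count vector $\mathbf C\in\{0,\dots,n\}^q$. A *coloring* is a map $\chi:\mathcal V\to\{0,\dots,q\}$. It gives each non-vacant vertex $v$ the slot $(v,\chi(v),\mathbf C)$, where $\mathbf C$ counts the colors of the neighbors of $v$. A profile amounts to a coloring with $n_j$ vertices of each color $j$, together with a matching of the players to slots of their own types.

Player $i$ has an arbitrary rational utility $u_i(s)\ge0$ for each slot $s$ of her type. Since $q$ is fixed, $u_i$ is a table of polynomial size. The welfare $\mathtt{SW}(\mathcal S)$ is the sum of the utilities, and $\mathrm{OPT}$ is its maximum.

### 2.2 Mechanisms

**Definition 2.1 (Truthful mechanism).** *A mechanism maps reported utility tables to a random profile and payments. We call it **truthful** if, for every player and all reports of the others, reporting her true table maximizes her expected utility minus her expected payment. It has **ratio** $\alpha$ if honest reports always yield expected welfare at least $\alpha\cdot\mathrm{OPT}$.*

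**Remark.** Expectations are over the mechanism's own coins; there is no prior on preferences. In our mechanisms, payments are non-negative and never exceed an honest player's expected utility. We count sampling from an explicit rational distribution as a polynomial-time step. With fair coins it takes expected polynomial time.

## 3 Intractability under Individual Preferences

We first establish the benchmark against which mechanisms should be measured. Incentives play no role in this section.

**Theorem 3.1.** *For every $k\ge1$ and $\epsilon>0$ there is a $q$ such that approximating the maximum welfare within $\rho_k+\epsilon$ is **NP**-hard on graphs of pathwidth at most $k$, with $q$ types and utilities in $\{0,1\}$. For $k=1$, the graph can be a disjoint union of stars whose size is bounded in terms of $\epsilon$. Approximation within $\rho_1+\epsilon$ is also **NP**-hard with $q=2$ on disjoint cliques whose size is bounded in terms of $\epsilon$.*

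The proof appears in Section VII.

**Remark.** The welfare of a profile can be checked efficiently, so a randomized algorithm with such a ratio would give **NP** = **RP**. Graphs of pathwidth two are planar, so the bound $\rho_2+\epsilon$ applies to planar graphs.

## 4 Truthful Allocations for Spatial Positions

### 4.1 Capturing network structure

Call a graph class **spatial** if, for every $\zeta>0$, a randomized polynomial-time algorithm deletes edges so that:

- every remaining component has size bounded in terms of $\zeta$ and the class, and
- each vertex loses an incident edge with probability at most $\zeta$.

Consider $(r,s)$-civilized graphs, whose vertices are points at least $s$ apart and whose edges have length at most $r$. For fixed $r/s$ and fixed dimension, with the drawing given, they are spatial: cut along a randomly shifted grid. Bounded-degree graphs that exclude a fixed minor are spatial by the low-diameter decomposition of Klein, Plotkin and Rao [22]. These include all sub-grids.

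**A unified structure.** All our mechanisms use nested districts, in which a few population counts determine what a player sees.

**Definition 4.1 (Hierarchy).** *An **$(h,K)$-hierarchy** is a sequence of partitions of $\mathcal V$, at levels $h,h-1,\dots,0,-1$, each refining the previous one. Level $h$ is $\{\mathcal V\}$ and level $-1$ consists of singletons. The parts are called **districts**, and the **children** of a district are the parts one level below that it contains.*

*Each district is also partitioned into at most $K$ **cells**, and every cell of a child lies inside one cell of its parent. A vertex $v$ is **resolved** if its closed neighborhood $N[v]$ is a disjoint union of cells of districts that contain $v$.*

For example, disjoint cliques have a $(1,1)$-hierarchy that resolves every vertex: take the cliques as level $0$. We write $\mathtt{SW}_{\mathcal H}(\mathcal S)$ for the total utility of the players whom $\mathcal S$ places at vertices resolved by $\mathcal H$.

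### 4.2 Optimal truthful mechanisms

**Theorem 4.2.** *Fix $q$, $h\ge1$, $K$, $\theta\in(0,1]$ and $\epsilon>0$. Suppose we are given a nonempty list of $(h,K)$-hierarchies, chosen without reference to the reports. There is a truthful mechanism, polynomial in the size of the instance and the list, whose expected welfare is at least*
$$(\theta\rho_h-\epsilon)\,\mathtt{SW}_{\mathcal H}(\mathcal S)$$
*for every $\mathcal H$ in the list and every profile $\mathcal S$ that places at least $\theta n_j$ players of each type $j\ge1$ at vertices resolved by $\mathcal H$.*

**Approach overview.** Before reading any report, the mechanism selects a random set of *bidders* from each large type, making up slightly less than a $\theta$ fraction of that type. The reports of the remaining members are ignored.

A linear program then proposes a probability $y_s$ that slot $s$ exists and a probability $x_{i,s}$ that bidder $i$ receives it. Rounding creates the slot with probability at least $\lambda y_s$ and awards it to $i$ with probability $\alpha x_{i,s}$, where $\lambda\approx1$ and $\alpha\approx\rho_h$.

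We promise each bidder of type $j$ that, if she loses, her slot will be drawn from a common distribution $\pi$, with $\pi_s$ proportional to the expected surplus $\lambda y_s-\alpha\sum_i x_{i,s}$. Her whole lottery is then
$$z_{i,s}=\alpha x_{i,s}+(1-\alpha)\pi_s .$$
This is linear in $(x,y)$. We can therefore maximize welfare exactly over all such lotteries and charge VCG prices.

The difficulty is to keep the promise exactly, since whether a bidder loses is correlated with which slots are left. Our completion lemma (Lemma VIII.1) shows that this is possible when the correlations are small *in total* and there is a little spare capacity. The ignored players supply that capacity.

**Theorem 4.3.** *For every fixed $q$ and $\epsilon>0$, there is a polynomial-time truthful mechanism with ratio*

1. *$1-1/e-\epsilon$ on every spatial class;*
2. *$1-1/e-\epsilon$ on disjoint unions of cliques of arbitrary sizes;*
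3. *$\rho_k-\epsilon$ on graphs of pathwidth at most $k$, for every fixed $k\ge1$.*

**Application to classrooms.** Part 2 covers the assignment of students to classes or schools of any size. Each student may care about her school, her seat and the composition of her class in an arbitrary joint way. By Theorem 3.1, the ratio is optimal already for two groups.

### 4.3 Sparse networks

Given a linear order of $\mathcal V$, let $U(v)$ consist of the vertices before $v$ that either are adjacent to $v$ or share with $v$ a neighbor that comes after $v$. Call the order **$c$-sparse** if $|U(v)|\le c$ for every $v$. Such an order exists exactly when the strong 2-coloring number is at most $c+1$.

**Theorem 4.4.** *For every $c$ there is an $\alpha_c>0$ such that, for every fixed $q$, a polynomial-time truthful mechanism has ratio $\alpha_c$ on graphs given with a $c$-sparse order.*

**Remark.** Every order of a graph of maximum degree $\Delta$ is $\Delta^2$-sparse. Planar graphs, and graphs excluding any fixed minor, have $O(1)$-sparse orders [21], and such orders can be found in polynomial time [13].

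The proof of Theorem 4.2 appears in Section VIII. Theorems 4.3 and 4.4 are derived from it in Section IX.

## 5 Concluding Remarks

We studied position allocation when preferences are individual and private. Individual preferences rule out approximation schemes even on very simple networks. On spatial networks, on cliques and for each pathwidth, however, truthfulness causes no further loss in the worst-case ratio.

Our mechanisms use money and assume risk-neutral players. Their running times are polynomials of large degree, so the results describe what is possible rather than a practical procedure.

Several questions remain. The constant of Theorem 4.4 is small, and we do not know the best ratio for planar graphs or even for trees. We have not determined the best ratio for a particular degree bound together with a particular number of types. We also do not know whether our ratios can be attained by mechanisms that are truthful for every outcome of their coins.

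# Appendix

## VI Related Work

### VI.1 Allocation with peer effects

The model, and the algorithms for uniform preferences, are due to Qiu et al. [28]. Their approximation scheme is stated for bounded local treewidth. Its proof needs a bounded number of consecutive breadth-first layers to induce bounded treewidth, as is true of planar graphs. Some such condition is necessary, since all bounded-degree graphs have bounded local treewidth and maximum cut is APX-hard on them [27]. For this reason we define our classes through decompositions.

Deligkas et al. [8] study stability and the hardness of welfare maximization when individual utilities depend on the number of occupied neighboring vertices. Elkind et al. [15] study serial dictatorships, without money, for land allocation in which each player has at most one friend. Aggarwal, Wang and Zhao [2] give a truthful constant-factor mechanism for advertisements whose values are discounted by a known function of the distance to the nearest other advertisement. In our setting the externality itself is private and arbitrary.

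### VI.2 Truthful approximation

Our mechanisms are maximal in distributional range [9]: they optimize exactly over a fixed set of lotteries. Lavi and Swamy [26] build such mechanisms for packing problems. Convex rounding attains $1-1/e$ for auctions and public projects with matroid-rank-sum valuations [12, 10]. Abraham et al. [1] use excluded minors to design truthful auctions with graph-based valuations. General reductions from mechanisms to algorithms exist for the weaker, Bayesian notion of truthfulness, which requires a prior [11].

To our knowledge, the common lottery for losers and its exact implementation (Lemmas VIII.1 and VIII.4) are new.

### VI.3 Techniques that we borrow

The step from ratio $\beta$ to $1-e^{-\beta}$ comes from work on separable assignment [18], and fair contention resolution comes from [17]. Guessing large items before rounding under several budgets follows [25], and cutting fractional matchings into short pieces is in the spirit of [7]. We use the small sample spaces of [23] and the flow view of interim allocations in [6].

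Our hierarchies resemble the tree models of shrub-depth [19]. The decompositions in Section IX are variants of shifting [3] and fractional fragility [14]. The lower bound nests Feige's coverage gadget [16], as Krishnaswamy and Sviridenko [24] did for multi-level facility location.

## VII Additional Information for Results in Section 3

**Proof of Theorem 3.1.** The notation of this section is local.

A Label Cover instance is a biregular bipartite graph on $X\cup Y$ with a map $\pi_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. For every $\xi>0$, it is **NP**-hard to distinguish fully satisfiable instances from those in which at most a $\xi$ fraction of the edges can be satisfied, with alphabets and degrees bounded in terms of $\xi$ [29, 16]. By taking disjoint copies, we may assume that $|X|$ exceeds any given constant.

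**Construction.** Fix an integer $b$. A *test* consists of a vertex $y\in Y$, neighbors $x_1,\dots,x_b$ of $y$ (repetitions allowed), and a map $\varphi:\Sigma'\to[b]$. A label $c\in\Sigma$ *passes branch $a$* of the test if $\varphi(\pi_{x_ay}(c))=a$.

A $0$-tree is a leaf. A $t$-tree is a test with a $(t-1)$-tree attached to each of its $b$ branches. A root-to-leaf path in a $k$-tree spells a sequence in $X^k$.

The players and the graph are as follows.

1. There is one *applicant* for each $k$-tree, and all applicants have the same type. Their number $N$ is polynomial.
2. For each $t\in[k]$ and $c\in\Sigma$, there are $|X|^t$ players of type $(t,c)$. Their utility is always zero.
3. There is a *hub* vertex for each sequence in $X^t$, for $1\le t\le k$. We call $t$ its depth.
4. Each applicant has one *seat* for each sequence spelled in her tree. The seat is adjacent to the $k$ hubs that are prefixes of the sequence.
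5. There is one isolated vertex for each player.

An applicant has utility $1$ if three conditions hold: she occupies one of her seats; her neighbors' types are $(1,c_1),\dots,(k,c_k)$; and on some path spelling that seat's sequence, $c_t$ passes the $t$-th branch for every $t$. Otherwise her utility is $0$.

List the seats in lexicographic order of their sequences, and put each in a bag with its hubs. This shows that the pathwidth is at most $k$. For $k=1$ the components are stars of bounded size.

**Satisfiable instances.** Let $c(\cdot)$ satisfy all edges. On each depth-$t$ hub ending in $x$, place a player of type $(t,c(x))$. In every test, branch $\varphi(c(y))$ is then passed. Every applicant has a passing path, so $\mathrm{OPT}=N$.

**Unsatisfiable instances.** Fix a profile. Call a hub of depth $t'$ *irregular* if it holds a type $(t,c)$ with $t<t'$. By the population sizes, at most a $k|\Sigma|/|X|$ fraction of the hubs of each depth are irregular. Each path of a uniformly random applicant spells a uniformly random sequence. So she has an irregular hub on some path with probability at most $b^kk^2|\Sigma|/|X|$.

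If a satisfied applicant sees no irregular hub, each of her $k$ hubs holds a type of its own depth. It therefore suffices to bound $p_k$, where $p_t$ is the largest probability, over all labelings of the hubs, that a random $t$-tree has a passing path. We have $p_0=1$.

Consider the root test and the labels of the depth-one hubs. Two given branches have the same projected label with probability at most $\xi$. Otherwise, giving each $y$ its most frequent projected label would satisfy more than a $\xi$ fraction of the edges. When all $b$ projected labels differ, the branches are passed independently, each with probability $1/b$. The subtrees are independent of each other and of the root test. Hence
$$p_t\le1-(1-p_{t-1}/b)^b+b^2\xi .$$
Choose $b$ large, then $\xi$ small, then $|X|$ large. This gives $\mathrm{OPT}\le(\rho_k+\epsilon/2)N$.

**Cliques with two types.** Take $k=1$ and $\Sigma=\{1,\dots,|\Sigma|\}$. Replace the star of $x$ by a clique on its seats and $|\Sigma|$ further vertices. Merge all non-applicants into one type. An applicant now reads the number of non-applicants in her clique as the label of $x$. Both cases above go through, with no irregular hubs to consider. ∎

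## VIII Additional Information for the Mechanism in Section 4

This section proves Theorem 4.2.

### VIII.1 The completion lemma

In the following lemma, $\ell_i$ is the unmet demand of bidder $i$ and $\kappa_s$ is the unused supply of slot $s$.

**Lemma VIII.1 (Completion).** *Let $0<\eta\le1/10$, $\gamma=\eta^7/256$ and $R>0$. Let $\pi$ be a positive probability vector on a finite set $S$. On a finite probability space, let $\ell_i\in[\eta,1]$ for $i\in I$ and $\kappa_s\in[0,1]$ for $s\in S$ be random variables with $\mathbb E\kappa_s=R\pi_s$. Suppose that:*

1. *$\sum_i\ell_i\le(1-\eta)R$ and $\sum_s\kappa_s\ge(1-\gamma)R$ in every outcome;*
2. *$\sum_i|\mathrm{Cov}(\ell_i,\kappa_s)|\le\gamma R\,\mathbb E\kappa_s$ for every $s$;*
3. *$\mathrm{Var}(\sum_sc_s\kappa_s)\le\gamma R\sum_sc_s\mathbb E\kappa_s$ for every $c\in[0,1]^S$.*

*Then there are random variables $m_{i,s}\ge0$ such that, in every outcome,*
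$$\sum_sm_{i,s}=\ell_i\quad\text{and}\quad\sum_im_{i,s}\le\kappa_s,$$
*and such that $\mathbb E\,m_{i,s}=\pi_s\,\mathbb E\ell_i$ for all $i$ and $s$.*

**Proof.** We reserve part of each slot for each bidder, and then treat the bidders one at a time.

*Reservations.* Put
$$g_{i,s}=\frac{\mathbb E[\ell_i\kappa_s]}{\mathbb E\ell_i\,\mathbb E\kappa_s}\in[\eta,1/\eta],\qquad a_{i,s}=\max(1,1/g_{i,s}).$$
We will require
$$m_{i,s}\le(1+\eta)\,a_{i,s}\,\ell_i\kappa_s/R.\tag{1}$$
We have $a_{i,s}-1\le|g_{i,s}-1|/\eta\le|\mathrm{Cov}(\ell_i,\kappa_s)|/(\eta^2\mathbb E\kappa_s)$. So conditions 1 and 2 give
$$\sum_ia_{i,s}\ell_i\le(1-\eta+\gamma/\eta^2)R\le R/(1+\eta).$$
Thus (1) implies $\sum_im_{i,s}\le\kappa_s$.

*One bidder.* Fix $i$. Let $\mathbb P_i$ be the probability measure with density $\ell_i/\mathbb E\ell_i$, and let $\mathbb E_i$ and $\mathrm{Var}_i$ refer to it. For $Z\subseteq S$ define
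$$\Psi(Z)=\frac{1+\eta}{R}\sum_{s\in Z}a_{i,s}\kappa_s .$$
Build a flow network with three kinds of arcs:

- from the source to each $s$, with capacity $\pi_s$;
- from each $s$ to each outcome $\omega$, with capacity $\mathbb P_i(\omega)\Psi(\{s\})(\omega)$;
- from each $\omega$ to the sink, with capacity $\mathbb P_i(\omega)$.

A flow of value $1$ gives the required variables, namely $m_{i,s}(\omega)=\ell_i(\omega)\,\mathrm{flow}(s,\omega)/\mathbb P_i(\omega)$. By the max-flow min-cut theorem, such a flow exists if
$$\mathbb E_i\min(1,\Psi(Z))\ge\pi(Z)\qquad\text{for all }Z\subseteq S.\tag{2}$$

We have $\mathbb E_i\kappa_s=g_{i,s}R\pi_s$ and $a_{i,s}g_{i,s}\in[1,1/\eta]$. Also, both $a_{i,s}$ and the density of $\mathbb P_i$ are at most $1/\eta$. Together with condition 3, these facts give
$$(1+\eta)\pi(Z)\le\mathbb E_i\Psi(Z)\le\frac{2\pi(Z)}{\eta},\qquad \mathrm{Var}_i\Psi(Z)\le\frac{4\gamma\,\pi(Z)}{\eta^3}.\tag{3}$$
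Let $\nu=\eta^2/8$. We use the inequality $(a-b)^+\le a^2/(4b)$, valid for $b>0$.

*Case 1: $0<\pi(Z)\le1-\nu$.* Scale $\Psi(Z)$ down to a variable $\Psi'$ of mean $(1+\nu/2)\pi(Z)$. This mean is at most $1-\nu/2$, so
$$\mathbb E_i(\Psi'-1)^+\le\frac{\mathrm{Var}_i\Psi'}{2\nu}\le\frac{2\gamma\,\pi(Z)}{\eta^3\nu}=\frac{\nu}{2}\pi(Z).$$
Therefore $\mathbb E_i\min(1,\Psi')\ge\pi(Z)$, which gives (2).

*Case 2: $\pi(\bar Z)<\nu$, where $\bar Z=S\setminus Z$.* By condition 1, $\Psi(S)\ge1+\eta/2$ in every outcome. Hence $1-\Psi(Z)\le\Psi(\bar Z)-\eta/2$. By (3), $\mathbb E_i\Psi(\bar Z)\le\eta/4$. It follows that
$$\mathbb E_i(1-\Psi(Z))^+\le\frac{\mathrm{Var}_i\Psi(\bar Z)}{\eta}\le\frac{4\gamma}{\eta^4}\pi(\bar Z)\le\pi(\bar Z),$$
which is again (2). ∎

### VIII.2 Parameters and operations on hierarchies

Choose $\eta$ small in terms of $\epsilon,\theta,h$, with $1/\eta$ an integer. Then choose $\delta_0\le\eta$ small in terms of $\eta,q,h$. Constants in $O(\eta)$ depend only on $h$. The notation $o(1)$ denotes a quantity that tends to zero with $\delta_0$, uniformly over instances, for fixed $\eta,q,h$.

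A type $j\ge1$ is **large** if $n_j\ge1/\delta_0$, and **small** otherwise. Fewer than $q/\delta_0$ players have small types.

**Pinning a set $X$.** Refine every cell by making each vertex of $X$ a singleton and splitting the other vertices according to their neighbors in $X$. Resolved vertices remain resolved. For $v\in X$, the set $N[v]$ becomes a union of cells of the root $\mathcal V$. A vertex $v\notin X$ also becomes resolved if $N[v]\setminus X$ was a disjoint union of cells of districts containing $v$.

**Flattening a family $\mathcal U$.** Let $\mathcal U$ be a family of districts of levels at least $0$ that contains the root and is closed under taking parents. The new cells of the root are the atoms generated by the cells of the members of $\mathcal U$; there are at most $K|\mathcal U|$ of them. The new children of the root are the districts outside $\mathcal U$ whose parents lie in $\mathcal U$. Each keeps its cells and descendants, and is repeated to fill any missing levels. Resolved vertices remain resolved.

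We will pin fewer than $q/\delta_0$ vertices and then flatten at most $1+hq/\delta_0$ districts. Let $K'$ bound the resulting number of cells per district, and set
$$d=K'(q+1),\qquad M=\frac{2d+2}{\eta},\qquad\delta=\frac{\delta_0\eta^2}{4dM},\qquad T=\frac{(h+1)(q+1)}{\eta},\qquad L=\frac{Td}{\delta}.$$
All of these are constants.

### VIII.3 The linear relaxation

Fix a hierarchy with at most $K'$ cells per district, and a set of *bidders*, all of large types.

A **table** of a district $D$ gives the number of vertices of each color in each of its cells. It has at most $d$ entries, so there are polynomially many tables. The **load** of a child's table is its contribution to the table of $D$.

A **state** of $D$ consists of compatible tables for $D$ and all its ancestors. A state of $D$ and a coloring $\chi$ of $D$ together determine the slot of every resolved, non-vacant vertex of $D$. By *the slots of $\chi$* we mean those at resolved vertices of large colors.

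For each district $D$ and each state, we define a polytope $Q(D)$ of vectors $(x,y)$. The state is suppressed in the notation. There is a coordinate $y_s$ for each slot and a coordinate $x_{i,s}$ for each bidder $i$ and each slot $s$ of her type.

**Level $-1$.** If the state gives a resolved vertex a slot $s$ of large type, then $y$ is the indicator of $s$, and $x\ge0$ is supported on $s$ with $\sum_ix_{i,s}\le1$. Otherwise $Q(D)=\{0\}$.

**Higher levels.** Let $b$ be the table of $D$. A **guess** $\Gamma$ assigns tables, of total load at most $b$, to at most $L$ children. These children are called *fixed*. Let $r$ be $b$ minus their total load. A table of a non-fixed child is **light** if its load is at most $\delta r$ in every coordinate.

Let $Q(D,\Gamma)$ consist of the sums
$$(x,y)=\sum_{B,c}w_{B,c}\,(x^{B,c},y^{B,c}).$$
Here $B$ ranges over the children, $c$ over their tables, and $(x^{B,c},y^{B,c})$ lies in $Q(B)$ for the state extended by $c$. We require that:

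- each fixed child has weight $1$ on its guessed table and no other weight;
- each other child has non-negative weights, of total at most $1$, on light tables only;
- the weighted loads of the non-fixed children total at most $r$;
- $\sum_sx_{i,s}\le1$ for every bidder $i$.

Let $Q(D)$ be the convex hull of the sets $Q(D,\Gamma)$. Every point satisfies $\sum_ix_{i,s}\le y_s$. The recursion has constant depth and polynomial branching. So all these polytopes are projections of linear programs of polynomial size, by the standard formulation for a union of polytopes [4].

**Lemma VIII.2.** *Let $\chi$ be a coloring of $\mathcal V$, and give each district the state induced by $\chi$. Let $\mu\ge0$ be a weight on vertices. Every district $D$ of level $t\ge0$ has a guess $\Gamma$ agreeing with $\chi$ and a set $W\subseteq D$ such that:*

1. *$\mu(D\setminus W)\le(t+1)\mu(D)/T$;*
2. *$(x,y)\in Q(D,\Gamma)$ whenever $y$ indicates the slots of $\chi$ in $W$ and $x$ indicates a matching of some bidders to these slots.*

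*Neither $\Gamma$ nor $W$ depends on the set of bidders.*

**Proof.** Start with the empty guess. In each round, fix every remaining child whose table under $\chi$ is not light for the current guess. The loads of the remaining children sum to the current $r$, so a round fixes at most $d/\delta$ children.

One of the first $T$ rounds fixes children of total weight at most $\mu(D)/T$. Let $\Gamma$ be the guess just before that round; it has at most $L$ fixed children. Give weight zero to the children fixed in that round, and exclude them from $W$. Every other child is fixed or light, and receives weight $1$ on its table under $\chi$. If $t\ge1$, apply induction inside these children. ∎

### VIII.4 Rounding the relaxation

We use three standard tools.

**(A) Small sample spaces** [23]. Let the variables $\omega_B$ be independent, each with an explicit distribution. Given polynomially many functions of the form $\prod_Bg_B(\omega_B)$, one can compute a distribution of polynomial support that gives each of them the same expectation. To do so, add one variable at a time, and pass to a basic solution of the linear system that fixes the expectations of the partial products.

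**(B) Budgets.** Let $A_B=A_B(\omega_B)$ be independent non-negative vectors in $\mathbb R^d$. Suppose that $A_B\le\tau r$ with $\tau\le\eta/2$, and that $\sum_B\mathbb EA_B\le(1-\eta)r$. Then, conditional on any value of any one $\omega_B$,
$$\mathbb P\Big(\sum_BA_B\not\le r\Big)\le4d\tau/\eta^2 .$$
This is Chebyshev's inequality in each coordinate. It uses only the joint distributions of three variables at a time, so it survives (A). For $\tau\le M\delta$ the bound is at most $\delta_0$.

**(C) Fair contention resolution** [17]. Let $e_B\ge0$ satisfy $\sum_Be_B\le\beta\le1$, and let $\psi\le(1-e^{-\beta})/\beta$ be a positive rational. One can compute a distribution on polynomially many orders such that
$$\mathbb E\prod_{B'\text{ before }B}(1-e_{B'})\ge\psi\qquad\text{whenever }e_B>0.$$
Indeed, the function $Z\mapsto1-\prod_{B\in Z}(1-e_B)$ is monotone, submodular, and at least $\psi\sum_{B\in Z}e_B$. So the vector $(\psi e_B)_B$ lies in its polymatroid. It is therefore dominated by a computable convex combination of greedy vertices [20], and the greedy vertex of an order has coordinates $e_B\prod_{B'\text{ before }B}(1-e_{B'})$.

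A **$(\lambda,\beta)$-lottery** for $(x,y)\in Q(D)$ is an explicit distribution on polynomially many triples $(\chi,\sigma,o)$ such that:

- $\chi$ is a coloring of $D$ that agrees with its table;
- the *supply* $\sigma_s\in[0,1]$ vanishes unless $s$ is a slot of $\chi$;
- the *offers* $o_{i,s}\ge0$ satisfy $\sum_io_{i,s}\le\sigma_s$ and $\sum_so_{i,s}\le1$;
- $\mathbb E\sigma=\lambda y$ and $\mathbb Eo=\beta x$.

When $\beta\le\lambda$, it is enough to achieve $\mathbb E\sigma\ge\lambda y$ and $\mathbb Eo\ge\beta x$. One then scales each $o_{i,s}$ down to equality, and moves $\sigma_s$ toward $\sum_io_{i,s}$ until it too meets equality.

**Lemma VIII.3.** *For $0\le t\le h$ there are rationals $\beta_t\le\lambda_t\le1$, depending only on $t$ and $\eta$, with $\lambda_t=1-O(\eta)$ and $\beta_t=\rho_t-O(\eta)$. For a district $D$ of level $t$, a $(\lambda_t,\beta_t)$-lottery for any point of $Q(D)$ can be computed in polynomial time.*

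**Proof.** By mixing lotteries, it suffices to treat a point of $Q(D,\Gamma)$.

**Case 1: level $0$.** The children are single vertices, and their tables are colors. Form a bipartite graph with the vertices of $D$ on one side. The other side holds the bidders and one dummy for each permitted pair of a vertex $v$ and a color $j$.

Let $s$ be the slot of $(v,j)$, if there is one. Join $v$ to each bidder $i$ of type $j$ by an edge of value $x_{i,s}$. Join $v$ to its dummy by an edge carrying the rest of $w_{v,j}$. All these edges have color $j$. If $v$ is not fixed, each has unit load in one coordinate, and lightness gives $r\ge1/\delta$ in that coordinate.

The values form a fractional matching of load at most $r$. Write it as a convex combination of extreme points of the polytope of such matchings, and treat each extreme point separately.

Let $F$ be the set of strictly fractional edges of an extreme point. Then $|F|$ is at most $d$ plus the number of saturated nodes that meet $F$. Each such node meets at least two edges of $F$. Hence $\sum(\deg_F-2)^+\le2d$, where the sum is over all nodes. Edges of value $1$ are isolated in the support. So a breadth-first tree of any component of the support has at most $2d+2$ leaves, and each layer has at most $2d+2$ nodes.

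Cut the edges between consecutive layers once every $1/\eta$ layers, with a random offset. Each edge is cut with probability $\eta$, and each remaining piece has at most $M$ nodes. Independently for each piece, choose nothing with probability $\eta$, and otherwise choose a matching with the prescribed marginals. The load of a piece is at most $M\delta r$.

Apply (A) and (B), and condition on the total load being at most $r$. Every edge is now chosen with probability at least $1-3\eta$ times its value. Color the fixed vertices as guessed and the matched vertices by their edges. Color the remaining vertices so as to complete the table. Give supply $1$ to each slot of this coloring, and let the chosen edges to bidders be the offers. We obtain $\lambda_0=\beta_0=1-3\eta$.

**Case 2: level $t\ge1$.** Write $\beta=\beta_{t-1}$. Each child $B$ independently draws an outcome $\omega_B$.

- A fixed child draws from its lottery, and its supplies and offers are multiplied by $1-\eta$.
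- Any other child picks table $c$ with probability $(1-\eta)w_{B,c}$ and draws from the corresponding lottery. With the remaining probability it stays *blank*, with no load, supplies or offers.

Let $o_{i,B}\le1$ be the total offer from $B$ to bidder $i$. Then $\sum_B\mathbb Eo_{i,B}\le\beta$. Fix a rational $\psi$ within $\eta$ below $(1-e^{-\beta})/\beta$. For each $i$, apply (C) with $e_B=\mathbb Eo_{i,B}$. For a slot $s$ in $B$, define the *accepted amount*
$$f_{i,s}=c_{i,B}\;o_{i,s}\;\mathbb E_{\text{order}}\prod_{B'\text{ before }B}(1-o_{i,B'}).\tag{4}$$
By independence and (C), we can choose constants $c_{i,B}\in[0,1-2\eta]$ so that
$$\mathbb E\sigma=\lambda y,\qquad\mathbb Ef=\alpha x,\tag{5}$$
where
$$\lambda=(1-\eta)\lambda_{t-1},\qquad\alpha=(1-\eta)(1-2\eta)\beta\psi=\rho_t-O(\eta).$$
In every outcome we have
$$f_{i,s}\le(1-2\eta)o_{i,s},\qquad\sum_sf_{i,s}\le1-2\eta.\tag{6}$$
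The second bound holds because, for each order, the sum telescopes.

Each $f_{i,s}$ is a sum of polynomially many product functions. Apply (A), and condition on the chosen light tables having total load at most $r$. Color the blank children so as to complete the table of $D$.

By (B), the discarded event has probability at most $\eta$ given any $\omega_B$. Since $f_{i,s}\le o_{i,s}$, the conditional expectations of $\sigma$ and $f$ are at least $(1-\eta)\lambda y$ and $(\alpha-\eta)x$. Use $f$ as the new offers, and take $\lambda_t=(1-\eta)\lambda$ and $\beta_t=\alpha-\eta$. ∎

### VIII.5 The range and its exact implementation

From now on, $\lambda$ and $\alpha$ are the constants in (5) for $t=h$. For each large type $j$, let the bidders be a set $I_j$ of exactly $\lfloor(\lambda\theta-4\eta)n_j\rfloor$ players of that type.

A **menu** consists of the following choices.

1. A hierarchy from the list.
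2. An assignment of the players of small types to a set $X$ of distinct vertices. The set $X$ is pinned.
3. A family of at most $1+hq/\delta_0$ districts, which is then flattened.
4. A root table with $n_j$ vertices of each color $j\ge0$ in total, agreeing with the assignment on $X$.
5. A guess $\Gamma$ at the root, in which each fixed child has at most $\delta_0n_j$ vertices of each large color $j$.
6. An integer $Y_j\in[(\theta-\eta)n_j,\,n_j]$ for each large type $j$.

There are polynomially many menus. A menu determines the slot of every player of a small type.

The *points* of a menu are the vectors $(x,y)\in Q(\mathcal V,\Gamma)$ that satisfy
$$\sum_sx_{i,s}=1\ \text{ for each bidder }i,\qquad\sum_{s\text{ of type }j}y_s=Y_j\ \text{ for each large }j.$$
Put $R_j=\lambda Y_j-\alpha|I_j|$, which is constant on the menu. Then
$$(1-\alpha)|I_j|+3\eta n_j\le R_j\le n_j.\tag{7}$$
For $i\in I_j$ and $s$ of type $j$, define
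$$\pi_s=\frac{\lambda y_s-\alpha\sum_{i'}x_{i',s}}{R_j},\qquad z_{i,s}=\alpha x_{i,s}+(1-\alpha)\pi_s.\tag{8}$$
The numbers $\pi_s$ form a probability vector on the slots of each large type.

**Lemma VIII.4 (Exact implementation).** *For any point of any menu, one can compute in polynomial time a distribution on profiles such that each bidder $i$ receives each slot $s$ with probability exactly $z_{i,s}$, and each player of a small type receives the slot given by the menu.*

**Proof.** Ignore slots with $y_s=0$. At the root, carry out the independent draws of Case 2 of Lemma VIII.3, up to (6). Put
$$\ell_i=1-\sum_sf_{i,s}\in[2\eta,1],\qquad\kappa_s=\sigma_s-\sum_if_{i,s}\in[2\eta\sigma_s,\sigma_s].$$
Then $\mathbb E\ell_i=1-\alpha$ and $\mathbb E\kappa_s=R_j\pi_s\ge\eta y_s$. In what follows, sums over bidders and slots are restricted to one large type $j$.

**Step 1: the correlations are small in total.** Let $\Delta_B$ denote the change when $\omega_B$ is redrawn, and mark the redrawn offers with a prime.

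Inside $B$, the accepted amounts of bidder $i$ change by at most $o_{i,B}+o'_{i,B}$ in total. Outside $B$, they change by at most $|o_{i,B}-o'_{i,B}|$ in total, by telescoping in (4). Hence
$$\sum_s|\Delta_Bf_{i,s}|\le2(o_{i,B}+o'_{i,B}).\tag{9}$$
Whether it is fixed or light, a child has at most $\delta_0n_j$ vertices of color $j$. This bounds both its total supply and its total offers. Therefore, in every outcome,
$$\sum_i|\Delta_B\ell_i|+\sum_s|\Delta_B\kappa_s|\le10\,\delta_0n_j.\tag{10}$$

If $s$ lies in $B$, then $\mathbb E|\Delta_B\kappa_s|\le2y_s$. Otherwise $|\Delta_B\kappa_s|\le\sum_io_{i,s}(o_{i,B}+o'_{i,B})$, and the two factors in each term are independent. Summing over $B$, and using (9) for $\ell_i$, gives
$$\sum_B\mathbb E|\Delta_B\kappa_s|\le4y_s,\qquad\sum_B\mathbb E|\Delta_B\ell_i|\le4.\tag{11}$$

For functions $F,H$ of independent variables, the martingale expansion of the covariance gives
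$$|\mathrm{Cov}(F,H)|\le\sum_B\sup|\Delta_BF|\cdot\mathbb E|\Delta_BH|.$$
Let $F$ be any linear combination of the $\ell_i$ and $\kappa_s$ with coefficients in $[-1,1]$. By (10) and (11),
$$|\mathrm{Cov}(F,\kappa_s)|\le40\,\delta_0n_jy_s,\qquad|\mathrm{Cov}(F,\ell_i)|\le40\,\delta_0n_j.\tag{12}$$

**Step 2: conditioning.** Call an outcome *good* if the light loads total at most $r$ and, for each large $j$, both $\sum_i\ell_i$ and $\sum_s\kappa_s$ are within $\delta_0^{1/4}n_j$ of their means.

By (12), each of these sums has variance at most $40\delta_0n_j^2$. By (10), its mean squared deviation is still $O(\delta_0)n_j^2$ after any one $\omega_B$ is fixed. Chebyshev's inequality and (B) show that, given any value of any $\omega_B$, the outcome is good with probability $1-o(1)$.

Apply (A) so as to preserve the expectation of every product of at most three factors, each an indicator $\mathbf 1[\omega_B=a]$ or a variable $f_{i,s}$. This preserves (5), (12) and the probability bound just proved. Now condition on a good outcome, and write $\mathbb E^*$ for the resulting expectation. Whenever $0\le H\le g(\omega_B)$ for some function $g$ of one child,
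$$|\mathbb E^*H-\mathbb EH|\le o(1)\,\mathbb Eg.\tag{13}$$

**Step 3: restoring the means.** By (13), $\mathbb E^*f_{i,s}=(\alpha+o(1))x_{i,s}$ and $\mathbb E^*\kappa_s=(1+o(1))R_j\pi_s$. Put $R=(1-\eta)R_j$. Multiplying each variable by a constant, we obtain
$$f^*_{i,s}=(1+o(1))f_{i,s},\qquad\kappa^*_s=(1-\eta+o(1))\kappa_s,$$
with $\mathbb E^*f^*_{i,s}=\alpha x_{i,s}$ and $\mathbb E^*\kappa^*_s=R\pi_s$ exactly.

Let $\ell^*_i=1-\sum_sf^*_{i,s}=\ell_i+o(1)$. Then $\ell^*_i\in[\eta,1]$ and $\mathbb E^*\ell^*_i=1-\alpha$. Since $\kappa_s\ge2\eta\sigma_s$, the reduction of $\kappa_s$ outweighs any increase of $f$, so
$$\kappa^*_s+\sum_if^*_{i,s}\le\sigma_s.\tag{14}$$

**Step 4: completion.** We check the conditions of Lemma VIII.1 for $\ell^*$ and $\kappa^*$. Note that $R\ge2\eta n_j$ and $\mathbb E^*\kappa^*_s\ge\eta y_s/2$.

1. By goodness and (7), $\sum_i\ell^*_i\le R_j-2\eta n_j\le(1-\eta)R$. Also $\sum_s\kappa^*_s\ge(1-o(1))R$.
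2. Apply (13) to $\ell_i\kappa_s$, $\ell_i$ and $\kappa_s$. This gives $|\mathrm{Cov}^*(\ell^*_i,\kappa^*_s)|\le|\mathrm{Cov}(\ell_i,\kappa_s)|+o(1)y_s$. By (12) with suitable signs, the sum over $i$ is $o(1)n_jy_s$.
3. Conditioning on an event of probability at least $1/2$ at most doubles a variance. So (12) gives $\mathrm{Var}^*(\sum_sc_s\kappa^*_s)\le80\,\delta_0n_j\sum_sc_sy_s$.

All three conditions hold when $\delta_0$ is small enough. The lemma provides variables $m_{i,s}$. The sample space has polynomial size, so linear programming finds them.

In each good outcome, color the blank children so as to complete the root table. By (14), $f^*+m$ is a fractional matching into the slots of this coloring, and it saturates every bidder. Decompose it into integral matchings. Place the players of small types on $X$, and place all other non-bidders at the remaining vertices of their colors. Bidder $i$ receives slot $s$ with probability
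$$\mathbb E^*(f^*_{i,s}+m_{i,s})=\alpha x_{i,s}+(1-\alpha)\pi_s=z_{i,s}.\qquad∎$$

### VIII.6 The mechanism

**Algorithm 1.**

1. Choose each $I_j$ uniformly at random. The *participants* are the bidders and the players of small types. The other reports are never read.
2. Let the *range* consist of the participants' lotteries given by all points of all menus, together with their slots in one fixed profile.
3. Find an element of the range that maximizes the participants' total reported expected utility. By (8), this is one linear program per menu.
4. Sample a profile by Lemma VIII.4, or output the fixed profile if it was chosen.
5. Charge each participant the maximum total reported utility of the other participants over the range, minus their total at the chosen element. Non-participants pay nothing.

**Proof of Theorem 4.2.** Every step takes polynomial time.

*Truthfulness.* Fix the sets $I_j$. The range does not depend on the reports, and a non-participant's report has no effect. By Lemma VIII.4, each participant receives exactly her lottery in the chosen element.

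Her expected net utility is therefore her true expected utility plus the other participants' reported expected utility, minus a term that she cannot influence. When she reports honestly, step 3 maximizes exactly this quantity over the range. Since utilities are non-negative, her payment lies between zero and her reported expected utility.

*Welfare.* Fix $\mathcal H$ and $\mathcal S$ as in the theorem, and assume $\Phi=\mathtt{SW}_{\mathcal H}(\mathcal S)>0$. Place and pin the players of small types as in $\mathcal S$. Flatten the root together with all districts that contain more than $\delta_0n_j$ players of some large type $j$. Each level has at most $q/\delta_0$ such districts, and none of them is a singleton. Use the root table of $\mathcal S$.

If $v$ is resolved by $\mathcal H$ and holds a player $i$ of large type $j$ in slot $s$, put $\mu(v)=u_i(s)/\Phi+1/n_j$. Otherwise put $\mu(v)=0$. Then $\mu(\mathcal V)\le q+1$. Lemma VIII.2 gives a guess $\Gamma$ and a set $W$ with $\mu(\mathcal V\setminus W)\le\eta$.

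Let $y$ indicate the slots of $\mathcal S$ at resolved vertices of $W$ with large colors. The number $Y_j$ of these slots of type $j$ satisfies $Y_j\ge(\theta-\eta)n_j\ge|I_j|$. We have thus specified a menu. Match each bidder whose own slot is indicated by $y$ to that slot, and match the other bidders to unused indicated slots of their types. This gives a point of the menu.

Each player of a large type is a bidder with probability at least $\lambda\theta-5\eta$, and $W$ does not depend on this choice. Moreover $z\ge\alpha x$, utilities are non-negative, and the players of small types keep their slots. Hence the expected optimum in step 3 is at least
$$\alpha(\lambda\theta-5\eta)(1-\eta)\Phi=(\theta\rho_h-O(\eta))\Phi.$$
Non-participants only add to the welfare. Taking $\eta$ small enough proves the theorem. ∎

## IX Additional Information for the Network Classes in Section 4

### IX.1 From edge deletion to hierarchies

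Let $\mathcal D_0(m)$ be the class of edgeless graphs. Let $\mathcal D_h(m)$ consist of the graphs in which every component has at most $m$ vertices whose removal leaves a graph in $\mathcal D_{h-1}(m)$.

**Lemma IX.1.** *There is a $K=K(h,m)$ with the following property. If $\mathcal G'\in\mathcal D_h(m)$ is a spanning subgraph of $\mathcal G$, one can compute an $(h,K)$-hierarchy that resolves every vertex having the same neighbors in $\mathcal G'$ and $\mathcal G$.*

**Proof.** It suffices to resolve every vertex with respect to $\mathcal G'$. For $h=0$, a root with one cell does this, because $N[v]=\{v\}$ is a cell at level $-1$.

For $h\ge1$, take a component with removal set $X$. Delete its edges at $X$, apply induction to obtain a hierarchy of height $h-1$ on the component, and pin $X$ with respect to $\mathcal G'$. Finally, make the components the children of a root with one cell. ∎

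### IX.2 Detailed proof of Theorem 4.3

For cliques, apply Theorem 4.2 with $h=1$ and $\theta=1$ to the hierarchy described after Definition 4.1.

For the other two parts, suppose that for every $\zeta>0$ we can sample an $(h,K)$-hierarchy, with $K$ depending on $\zeta$, that resolves each vertex with probability at least $1-\zeta$. Fix an optimal profile. By Markov's inequality, with probability at least $1-q\zeta/\epsilon'$ every type has at least a $1-\epsilon'$ fraction of its players at resolved vertices. Theorem 4.2 with $\theta=1-\epsilon'$ then gives ratio at least
$$\big((1-\epsilon')\rho_h-\epsilon'\big)\big(1-\zeta-q\zeta/\epsilon'\big).$$
This exceeds $\rho_h-\epsilon$ when $\epsilon'$, and then $\zeta$, are small enough. For a spatial class, the definition and Lemma IX.1 supply such a hierarchy with $h=1$.

For pathwidth $k$, compute a path decomposition [5]. It represents the vertices by intervals, so that adjacent vertices have intersecting intervals and every point lies in at most $k+1$ intervals. Treat each connected union of intervals separately.

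Let $r_0$ be its leftmost point. Let $J_t$ be an interval containing $r_{t-1}$ that reaches furthest to the right, and let $r_t$ be its right end. Layer $t$ consists of the intervals whose left ends lie in $(r_{t-1},r_t]$, with $r_0$ included in layer $1$. An interval of layer $t$ ends by $r_{t+1}$, so edges join equal or consecutive layers.

Cut the edges between consecutive layers once every $m$ layers, with a random offset. A vertex loses an edge with probability at most $2/m$. The intervals of a block of layers $a,\dots,b$ are covered by $J_a,\dots,J_{b+1}$. Set aside those of these at most $m+1$ intervals that belong to the block. Every point now lies in at most $k$ of the block's remaining intervals, and we recurse on them.

After $k$ rounds we have a spanning subgraph in $\mathcal D_k(m+1)$. Each vertex keeps all its edges with probability at least $1-2k/m$. Lemma IX.1 gives the required hierarchy with $h=k$. ∎

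### IX.3 Detailed proof of Theorem 4.4

**A local random decomposition.** Let $J(v)$ consist of $v$, the set $U(v)$, and the earlier neighbors of the earlier neighbors of $v$. Then $|J(v)|\le r:=c^2+c+1$.

Independently, each vertex $v$ is *marked* with probability $1/2$ and chooses a *pointer* uniformly from $U(v)\cup\{\bot\}$. Let $a_1<\dots<a_t$ be the earlier neighbors of $v$. Call $v$ *good* if:

- $v$ is the only marked vertex of $J(v)$, and
- $a_1$ points to $\bot$, and each $a_{l+1}$ points to $a_l$.

These pointers are possible because $a_l\in U(a_{l+1})$. So $v$ is good with probability at least $p:=2^{-r}(c+1)^{-c}$, and this event depends only on the choices made in $J(v)$.

By the marking condition, two good vertices are not adjacent and have no common later neighbor. Moreover, no later neighbor of one is an earlier neighbor of the other. We can therefore form a rooted forest in three steps:

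1. Link the earlier neighbors of good vertices by their pointers.
2. Attach each good vertex below its last earlier neighbor, if it has one.
3. Attach the later neighbors of each good vertex below it.

The forest has at most $c+2$ levels, and every edge at a good vertex joins an ancestor to a descendant. These edges thus form a spanning subgraph in $\mathcal D_{c+1}(1)$. By Lemma IX.1, a hierarchy of height $c+1$ resolves all good vertices.

**The list.** Let $\xi=p^3/(8qr)$. For every set $X$ of at most $qr/\xi$ vertices, run this construction on $\mathcal G-X$, add $X$ back as isolated vertices, and pin $X$ with respect to $\mathcal G$. The resulting hierarchy resolves $X$ and every good vertex of $\mathcal G-X$. Deleting $X$ only shrinks the sets $J(v)$, so the bound $p$ still holds. Apply Theorem 4.2 to this list with $\theta=p/2$ and $\epsilon\le p\rho_{c+1}/10$.

**Analysis.** Fix an optimal profile, and let $V_j$ be the set of vertices that hold type $j$. Let $X$ consist of the vertices that, for some $j$, lie in $J(v)$ for more than $\xi n_j$ vertices $v\in V_j$. Then $|X|\le qr/\xi$, so the list contains a hierarchy for $X$.

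Call a vertex *safe* if it lies in $X$ or is good in $\mathcal G-X$. The number of safe vertices in $V_j$ has mean at least $pn_j$. For $v\in V_j\setminus X$, the event that $v$ is good shares random choices with at most $r\xi n_j$ of these events, including itself. So the variance is at most $r\xi n_j^2$.

By Chebyshev's inequality, the probability that some type has fewer than $pn_j/2$ safe vertices is at most $4qr\xi/p^2=p/2$. Hence, for each vertex, with probability at least $p/2$ it is resolved and the hypothesis of Theorem 4.2 holds. The ratio is at least
$$\frac p2\left(\frac{p\rho_{c+1}}2-\frac{p\rho_{c+1}}{10}\right)=\frac{p^2\rho_{c+1}}5,$$
which depends only on $c$. ∎
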